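# Negative tangent multipliers and the sharp form of second-order complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haeser's condition CAKKT2 holds at local minimizers without constraint qualifications. It allows nonnegative tangent multipliers $\theta_i$ subject to $\theta_ih_i(x)^2\to0$. We show that, for twice continuously differentiable data, the tangent multiplier of a violated constraint can be taken negative: one may require $\theta_ih_i(x)=-\kappa\lambda_i$, where $\lambda_i$ is the Lagrange multiplier and $\kappa<1/2$ is any constant. The value $\kappa=1/2$ fails for a polynomial problem. When $\kappa$ is a continuous nonincreasing function of the violation, an integral test decides exactly whether the condition is necessary for optimality. A second test does the same for constraints that are approached from their interior. The resulting conditions are strictly stronger than CAKKT2, and they become strictly stronger as the constant $\kappa$ grows. For complementarity constraints satisfying MPCC-LICQ, every $\kappa>0$ gives M-stationarity, while $\kappa=0$ does not.

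**Keywords:** second-order optimality conditions, sequential optimality conditions, complementarity, tangent multipliers, penalty functions.

## 1 Introduction

This paper concerns second-order necessary conditions for smooth nonlinear optimization that require no constraint qualification. Such conditions describe a minimizer through a sequence of approximate solutions and multipliers.

The condition AKKT2 [5] asks that the Hessian of the Lagrangian become almost positive semidefinite after terms $\theta_i\nabla h_i\nabla h_i^{\mathsf T}$ are added, one for each active constraint. Large coefficients $\theta_i$ can hide negative curvature. Haeser [12] called them tangent multipliers and proved that they can be chosen with $\theta_ih_i^2\to0$, together with the first-order complementarity of [6]. This is the condition CAKKT2.

Later work has gone in several directions. The condition $\tilde S$-SAKKT2 of Li, Yamakawa, Fukuda and Yamashita [15] dispenses with the tangent terms of inequalities whose Lagrange multipliers vanish. The condition AL-AKKT2 [4] describes the feasible limit points of a second-order augmented Lagrangian method; see also [3]. Semidefinite constraints are treated in [14]. All of these come from smooth convex penalties, so a violated constraint has a positive tangent term, which works in favor of the point being tested. We show that this sign can be reversed, and we determine by how much.

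To see what may be expected, consider minimizing $x$ subject to $h(x):=x^2/2=0$. The points $x_k=-1/k$ with multipliers $\lambda_k=k$ have zero stationarity residual, and the second-order quantity is $\lambda_k+\theta_kx_k^2$. If we impose $\theta_kh(x_k)=-\kappa\lambda_k$, this quantity equals $(1-2\kappa)\lambda_k$. The quadratic penalty corresponds to $\kappa=-1$, but the example leaves room for every $\kappa\le1/2$. We prove that every $\kappa<1/2$ works for all problems and that $\kappa=1/2$ does not. We also find how fast $\kappa$ may approach $1/2$ as the violation vanishes.

Several ingredients have earlier sources. The penalty-barrier scheme follows [12]. Second-order conditions for the $\ell_1$ penalty go back to Coleman and Conn [10]. First-order conditions for lower-order penalties, including the role of the exponent $1/2$, are due to Yang and Meng [18]; see also [16]. The negative curvature of concave powers is exploited in sparse optimization [9]. Removing degeneracy by almost every linear perturbation is the idea behind [11, 17], and deriving second-order conditions from the tangent cone of the active constraints, viewed as equalities, is the idea of [1]. What we need from these tools is proved below.

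Section 2 contains the optimality condition and the proof that it is sharp. Section 3 discusses algorithms. Section 4 compares the condition with earlier ones and applies it to complementarity constraints. Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $I$ is the identity matrix, and $\lambda_{min}(P)$ is the least eigenvalue of a symmetric matrix $P$. We write $P\succeq R$ if $P-R$ is positive semidefinite. For functions $a_i$ and an index set $J$, $a_J$ has components $a_i$, $i\in J$, and $\nabla a_J$ has their gradients as columns.

## 2 Optimality condition

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E;\quad g_i(x)\le0,\ i\in\mathcal I;\quad c_i(x)\ge0,\ i\in\mathcal S, \tag{1}$$

where the index sets are finite and disjoint and all functions are $C^2$ on $\mathbb R^n$. The feasible set is $\Omega$. As in [12], the constraints in $\mathcal S$ are to be approached from their interior.

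Put $\mathcal K:=\mathcal E\cup\mathcal I$, and write $a_i$ for $h_i$ or $g_i$. The violation of a constraint is $w_i:=|h_i|$ or $w_i:=\max\{0,g_i\}$, respectively. The multipliers of these constraints lie in $Y:=\{y\in\mathbb R^{\mathcal K}: y_i\ge0,\ i\in\mathcal I\}$. Define

$$L(x,y,s):=f(x)+\sum_{i\in\mathcal K}y_ia_i(x)-\sum_{i\in\mathcal S}s_ic_i(x),$$

$$Q(x,y,s,\theta,\nu):=\nabla^2L(x,y,s)+\sum_{i\in\mathcal K}\theta_i\nabla a_i(x)\nabla a_i(x)^{\mathsf T}+\sum_{i\in\mathcal S}\nu_i\nabla c_i(x)\nabla c_i(x)^{\mathsf T}.$$

A *law* is a continuous nonincreasing function from $[0,\infty)$ to $\mathbb R$. For a law $\pi$ and $t>0$, let

$$p_\pi(t):=\exp\Big(\int_t^1\frac{\pi(\tau)}{\tau}\,d\tau\Big),\qquad\text{so that}\qquad t\,p_\pi'(t)=-\pi(t)p_\pi(t).$$

Throughout, $\kappa\le1/2$ and $\gamma\le1$ are laws. The two tests are

$$\text{(A)}\quad\int_0^1\Big(\frac12-\kappa(t)\Big)\frac{dt}{t}=+\infty,\qquad\qquad\text{(B)}\quad\int_0^1p_\gamma(t)\,dt=+\infty .$$

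Constant laws pass them exactly when $\kappa<1/2$ and $\gamma=1$. For $q>0$, the law $\kappa(t)=\frac12-(\log(e+1/t))^{-q}$ satisfies (A) if and only if $q\le1$. For $\alpha\ge0$, the law $\gamma(t)=1-\alpha/\log(e+1/t)$ satisfies (B) if and only if $\alpha\le1$.

The function

$$\omega(t):=\sqrt t\,p_\kappa(t)=\exp\Big(-\int_t^1\Big(\frac12-\kappa(\tau)\Big)\frac{d\tau}{\tau}\Big)$$

is nondecreasing, and (A) says that $\omega(0^+)=0$. Define

$$\psi(t):=\int_0^tp_\kappa(\tau)\,d\tau\le2\sqrt t\,\omega(t),\qquad\Psi(x):=\sum_{i\in\mathcal K}\psi(w_i(x)).$$

Then $\psi$ is continuous and strictly increasing on $[0,\infty)$, and $C^2$ on $(0,\infty)$. Under (A) we have $\psi(t)=o(\sqrt t)$ as $t\to0^+$. Since $t\psi'(t)\to0$ and $(t\psi')'=(1-\kappa)\psi'$, we also have

$$t\psi''(t)=-\kappa(t)\psi'(t)\quad(t>0),\qquad t\psi'(t)\le(1-\kappa(1))\,\psi(t)\quad(0<t\le1). \tag{2}$$

The function $\Psi$ need not be Lipschitz, and the active gradients may be dependent. A local minimizer of a function penalized by $\Psi$ therefore need not satisfy a second-order condition with a single multiplier. We first show that some nearby point does, approximately.

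**Proposition 2.1.** *Assume (A). Let $U\subseteq\mathbb R^n$ be open, $\varphi\in C^2(U)$ and $\rho>0$. Let $\bar x\in U$ be a local minimizer of $\varphi+\rho\Psi$. For every $\varepsilon>0$ there are $x\in U$, $y\in Y$ and $\theta\in\mathbb R^{\mathcal K}$ with $\|x-\bar x\|\le\varepsilon$ such that:*

*a) $\|\nabla\varphi(x)+\sum_iy_i\nabla a_i(x)\|\le\varepsilon$;*

*b) $\nabla^2\varphi(x)+\sum_iy_i\nabla^2a_i(x)+\sum_i\theta_i\nabla a_i(x)\nabla a_i(x)^{\mathsf T}\succeq-\varepsilon I$;*

*c) if $w_i(x)>0$, then $y_i=\rho\psi'(w_i(x))\operatorname{sign}a_i(x)$ and $\theta_i=\rho\psi''(w_i(x))$, while $y_i=0$ if $i\in\mathcal I$ and $g_i(x)<0$;*

*d) $\theta_i=0$ whenever $y_i=0$, and the gradients $\nabla a_i(x)$ with $a_i(x)=0$ and $y_i\ne0$ are linearly independent.*

**Proof:** *Step 1: perturbation.* Choose a closed ball $B\subset U$, centered at $\bar x$, on which $\bar x$ minimizes $\varphi+\rho\Psi$. Take its radius $\delta\le\varepsilon$ so small that $4\delta^3\le\varepsilon/2$ and $12\delta^2\le\varepsilon/2$. Put

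$$\varphi_0(x):=\varphi(x)+\|x-\bar x\|^4,\qquad F_v(x):=\varphi_0(x)+\rho\Psi(x)-v^{\mathsf T}x .$$

If $\|v\|<\delta^3$, then $F_v-F_v(\bar x)\ge\delta^4-\|v\|\delta>0$ on the boundary of $B$. Hence $F_v$ attains its minimum over $B$ at an interior point.

*Step 2: choice of $v$.* A *pattern* consists of disjoint sets $V,A\subseteq\mathcal K$, signs $\sigma_i=\pm1$ for $i\in V$, and a subset $J\subseteq A$. For each pattern define

$$O:=\{x\in U:\sigma_ia_i(x)>0,\ i\in V\},\qquad G:=\varphi_0+\rho\sum_{i\in V}\psi(\sigma_ia_i)\in C^2(O),$$

$$M:=\{x\in O: a_J(x)=0,\ \operatorname{rank}\nabla a_J(x)=|J|\},\qquad Z:=\{x\in M:a_A(x)=0\}.$$

If $M$ is nonempty, it is a $C^2$ manifold of dimension $n-|J|$, with tangent space $T_x=\ker\nabla a_J(x)^{\mathsf T}$. The set $Z$ is closed in $M$.

Call $x\in Z$ *thin* if some $d\in T_x$ is not a limit of vectors $(x^j-x)/t_j$ with $x^j\in Z$ and $t_j\to0^+$. There are no thin points if $\dim M=0$. Otherwise, in a chart around a thin point, $Z$ misses a truncated open cone with vertex at that point. A thin point is thus not a density point of $Z$. By Lebesgue's density theorem, applied in countably many charts, the set $N$ of thin points has measure zero in $M$.

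It follows that $N\times\mathbb R^J$ has measure zero in the $n$-dimensional manifold $M\times\mathbb R^J$. The map

$$\Phi:M\times\mathbb R^J\to\mathbb R^n,\qquad\Phi(x,z):=\nabla G(x)+\nabla a_J(x)z,$$

is $C^1$, so $\Phi(N\times\mathbb R^J)$ has measure zero in $\mathbb R^n$. There are finitely many patterns. We may therefore fix $v$, with $\|v\|<\delta^3$, outside all these images. Let $x$ be an interior minimizer of $F_v$ over $B$.

*Step 3: first order.* Take $V:=\{i:w_i(x)>0\}$, $\sigma_i:=\operatorname{sign}a_i(x)$ and $A:=\{i:a_i(x)=0\}$. For $x'$ near $x$,

$$F_v(x')=G(x')-v^{\mathsf T}x'+\rho\sum_{i\in A}\psi(w_i(x')).$$

Suppose that $\nabla a_i(x)^{\mathsf T}d=0$ for $i\in A\cap\mathcal E$ and $\nabla a_i(x)^{\mathsf T}d\le0$ for $i\in A\cap\mathcal I$. For $i\in A$ and $t\to0^+$, we have $w_i(x+td)=O(t^2)$. By (A), $\psi(w_i(x+td))=o(t)$. Local minimality now gives $(\nabla G(x)-v)^{\mathsf T}d\ge0$.

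By the lemmas of Farkas and Carathéodory, there is a set $J\subseteq A$ with linearly independent gradients such that

$$v=\nabla G(x)+\sum_{i\in J}y_i\nabla a_i(x),\qquad y_i\neq0\ \ (i\in J),\qquad y_i>0\ \ (i\in J\cap\mathcal I). \tag{3}$$

*Step 4: second order.* For the pattern just obtained, $x\in Z$ and $v=\Phi(x,y_J)$. By the choice of $v$, the point $x$ is not thin. On $Z$ near $x$, the function $F_v$ agrees with

$$\ell(x'):=G(x')+\sum_{i\in J}y_ia_i(x')-v^{\mathsf T}x',$$

and $\nabla\ell(x)=0$ by (3). Given $d\in T_x$, take $x^j\in Z$ and $t_j\to0^+$ with $(x^j-x)/t_j\to d$. Then

$$0\le\ell(x^j)-\ell(x)=\tfrac12t_j^2\,d^{\mathsf T}\nabla^2\ell(x)d+o(t_j^2).$$

Thus $\nabla^2\ell(x)+\frac\varepsilon2I$ is positive definite on $\ker\nabla a_J(x)^{\mathsf T}$. By the Finsler–Debreu lemma, there is $\bar\theta>0$ with

$$\nabla^2\ell(x)+\bar\theta\,\nabla a_J(x)\nabla a_J(x)^{\mathsf T}\succeq-\tfrac\varepsilon2I. \tag{4}$$

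Set $\theta_i:=\bar\theta$ on $J$. Define $y_i,\theta_i$ on $V$ as in c), and set the remaining components to zero. Then c) and d) hold. On $B$, the gradient and Hessian of $\|\cdot-\bar x\|^4$ have norms at most $4\delta^3$ and $12\delta^2$. Expanding $\nabla G$ and $\nabla^2G$ in (3) and (4) gives a) and b). □

For the constraints in $\mathcal S$ we need the following.

**Assumption 2.1.** *The point $x^*$ belongs to the closure of $\{x:c(x)>0\}$.*

This holds trivially if $\mathcal S=\emptyset$. It is weaker than the assumption in [12], where the interior points must also be feasible. It is clearly necessary for item v) below.

**Theorem 2.1.** *Let $\kappa$ and $\gamma$ satisfy (A) and (B), and let $x^*$ be a local solution of (1) satisfying Assumption 2.1. Then there are points $x^k\to x^*$, Lagrange multipliers $(y^k,s^k)\in Y\times\mathbb R_+^{\mathcal S}$ and tangent multipliers $(\theta^k,\nu^k)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal S}$ such that:*

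*i) $\nabla L(x^k,y^k,s^k)\to0$;*

*ii) $\liminf_k\lambda_{min}(Q_k)\ge0$, where $Q_k:=Q(x^k,y^k,s^k,\theta^k,\nu^k)$;*

*iii) $0\le y_i^ka_i(x^k)\to0$ for $i\in\mathcal K$, and $s_i^kc_i(x^k)\to0$ for $i\in\mathcal S$;*

*iv) for all $k$,*

$$\theta_i^k\,a_i(x^k)=-\kappa(|a_i(x^k)|)\,y_i^k\quad\text{if } i\in\mathcal K\text{ and }a_i(x^k)\ne0,$$

$$\nu_i^k\,c_i(x^k)=\gamma(c_i(x^k))\,s_i^k\quad\text{if }i\in\mathcal S;$$

*v) $c(x^k)>0$ for all $k$;*

*vi) $\theta_i^k=0$ whenever $y_i^k=0$, and the gradients $\nabla a_i(x^k)$ with $a_i(x^k)=0$ and $y_i^k\ne0$ are linearly independent.*

**Proof:** Let $B$ be a closed ball, centered at $x^*$, such that $x^*$ minimizes $f$ on $\Omega\cap B$. Put $\tilde f(x):=f(x)+\|x-x^*\|^4$ and $D:=\{x\in B:c(x)>0\}$. Choose $C>0$ larger than every $c_i$ on $B$, and define

$$b(x):=\sum_{i\in\mathcal S}\int_{c_i(x)}^Cp_\gamma(t)\,dt\ge0,\qquad x\in D.$$

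By (B), $b(x)\to+\infty$ when some $c_i(x)\to0^+$.

By Assumption 2.1 and continuity, there is $z^k\in D$ with $\tilde f(z^k)+k\Psi(z^k)\le f(x^*)+1/k$. Choose $r_k\in(0,1/k]$ with $r_kb(z^k)\le1/k$. The function $\tilde f+r_kb+k\Psi$ has compact sublevel sets in $D$, so it has a minimizer $\bar x^k$ there. Comparison with $z^k$ gives

$$\tilde f(\bar x^k)+k\Psi(\bar x^k)\le f(x^*)+2/k. \tag{5}$$

Every limit point of $\{\bar x^k\}$ therefore lies in $\Omega\cap B$ and has $\tilde f$-value at most $f(x^*)$. Hence $\bar x^k\to x^*$, and (5) then gives $k\Psi(\bar x^k)\to0$.

For large $k$, apply Proposition 2.1 at $\bar x^k$ with $U:=\{x\in\operatorname{int}B:c(x)>0\}$, $\varphi:=\tilde f+r_kb$ and $\rho:=k$. Take the tolerance at most $1/k$, and so small that the resulting $(x^k,y^k,\theta^k)$ satisfies $k\Psi(x^k)\le k\Psi(\bar x^k)+1/k$. Then $x^k\to x^*$ and $k\Psi(x^k)\to0$, and v) and vi) hold. Set

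$$s_i^k:=r_kp_\gamma(c_i(x^k)),\qquad\nu_i^k:=\gamma(c_i(x^k))\,s_i^k/c_i(x^k).$$

At $x^k$ we have

$$r_k\nabla b=-\sum_is_i^k\nabla c_i,\qquad r_k\nabla^2b=-\sum_is_i^k\nabla^2c_i+\sum_i\nu_i^k\nabla c_i\nabla c_i^{\mathsf T}.$$

The gradient and Hessian of $\|\cdot-x^*\|^4$ at $x^k$ tend to zero, so a) and b) give i) and ii). Item iv) follows from c), d), the identity in (2), and the definition of $\nu^k$.

It remains to check iii). If $w_i(x^k)=0$, then $y_i^ka_i(x^k)=0$. Otherwise, for large $k$, the inequality in (2) gives

$$0<y_i^ka_i(x^k)=k\,w_i(x^k)\psi'(w_i(x^k))\le(1-\kappa(1))\,k\Psi(x^k)\to0.$$

Finally, $tp_\gamma(t)$ is nondecreasing because $\gamma\le1$. Hence $s_i^kc_i(x^k)\le r_kCp_\gamma(C)\to0$. □

**Definition 2.1.** A point $x^*\in\Omega$ is a *$(\kappa,\gamma)$-CAKKT2 point* if there are sequences as in Theorem 2.1 satisfying i)–vi). If $\mathcal S=\emptyset$, we call it a *$\kappa$-CAKKT2 point*.

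**Remark 1.** For $\kappa\equiv0$, item iv) is the exact complementarity $\theta_i^ka_i(x^k)=0$. For $\kappa>0$, a violated constraint with a nonzero multiplier subtracts the term $\kappa\,(y_i^k/a_i)\nabla a_i\nabla a_i^{\mathsf T}$ from the Hessian. Among the constraints in $\mathcal K$, only those that vanish exactly at $x^k$ can then add curvature through a tangent term.

The next result shows that the two tests cannot be relaxed.

**Theorem 2.2.** *If (A) fails, or if (B) fails, then some problem (1) with $C^2$ data, one variable and one constraint has a local solution that satisfies Assumption 2.1 and admits no sequences satisfying i), ii), iv) and v). If the failing law is constant, the data can be taken polynomial.*

**Proof:** We begin with a construction. Let $\pi$ be a law such that $P(t):=\int_0^tp_\pi(\tau)\,d\tau$ is finite and $tp_\pi(t)^2$ has a limit in $(0,+\infty]$ as $t\to0^+$. Let $\chi$ be the inverse of $P$ near $0$. With $t=\chi(u)$, as $u\to0^+$,

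$$\chi'(u)=\frac1{p_\pi(t)}\to0,\qquad\chi''(u)=\frac{\pi(t)}{tp_\pi(t)^2}\to\ell$$

for some finite $\ell$. Put $u(x):=|x|(1+x)$ and $q(x):=\chi(u(x))$ for small $|x|$. As $x\to0$ from either side,

$$q'=\chi'(u)u'\to0,\qquad q''=\chi''(u)(u')^2+\chi'(u)u''\to\ell.$$

So $q$ is $C^2$ near $0$, with $q(0)=q'(0)=0$, $q''(0)=\ell$, and $q(x)>0$ for $x\ne0$. A cutoff extends $q$ to a $C^2$ function on $\mathbb R$ without changing it near $0$.

Differentiating $P(q)=u$ at small $x\neq0$ gives $p_\pi(q)q'=u'$ and $p_\pi(q)\big(q''-\pi(q)(q')^2/q\big)=u''$. Hence

$$q''-\pi(q)\frac{(q')^2}{q}=q'\,\frac{u''}{u'}=\frac{2q'}{1+2x}. \tag{6}$$

*Suppose that (A) fails.* Then $tp_\kappa(t)^2\to\omega(0^+)^2>0$, so we may take $\pi=\kappa$. Minimize $x$ subject to $q(x)=0$. The origin is an isolated feasible point, hence a local solution. Item i) gives $y^kq'(x^k)\to-1$, so $x^k\ne0$ for large $k$. By iv) and (6),

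$$Q_k=\frac{2y^kq'(x^k)}{1+2x^k}\to-2,$$

which contradicts ii). The only constant law $\kappa\le1/2$ that fails (A) is $\kappa\equiv1/2$, and then $q(x)=x^2(1+x)^2/4$.

*Suppose that (B) fails and $\gamma(0)=1$.* Since $\gamma\ge3/4$ near $0$, we have $tp_\gamma(t)^2\to+\infty$. We may take $\pi=\gamma$, and then $\ell=0$. Thus $c(x):=\operatorname{sign}(x)q(x)$ is $C^2$. The origin is a local minimizer of $x$ subject to $c(x)\ge0$, and it satisfies Assumption 2.1. Items i) and v) give $x^k>0$ and $s^kq'(x^k)\to1$. By iv) and (6),

$$Q_k=-\frac{2s^kq'(x^k)}{1+2x^k}\to-2.$$

*Suppose that $\gamma(0)<1$.* Choose an odd $m\geq3$ with $m(1-\gamma(0))>1$, and minimize $x$ subject to $c(x):=x^m\ge0$. Now $x^k>0$ and $ms^k(x^k)^{m-1}\to1$. By iv),

$$Q_k\le ms^k(x^k)^{m-2}\big(1-m(1-\gamma(0))\big)\to-\infty.$$

This case includes every constant law $\gamma<1$. □

Together, Theorems 2.1 and 2.2 say that $(\kappa,\gamma)$-CAKKT2 is a necessary optimality condition for all $C^2$ problems, under Assumption 2.1, **if and only if** (A) and (B) hold.

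**Example 2.1.** Section 2 of [12] ends with a nonminimizer that CAKKT2 accepts: the origin, in the problem of minimizing $x_1+x_2$ subject to $h(x):=x_1^2x_2=0$. Every law with $\kappa\ge0$ near $0$ rejects it.

Indeed, omitting the index $k$, item i) gives $yx_1^2\to-1$ and $2yx_1x_2\to-1$. Thus $h\ne0$, $x_2/x_1\to1/2$ and $|yx_1|\to\infty$. Items iii) and iv) give $\theta\le0$, so

$$Q\preceq2yx_1\begin{pmatrix}x_2/x_1&1\\1&0\end{pmatrix}.$$

The displayed matrix has an indefinite limit, so $\lambda_{min}(Q)\to-\infty$.

## 3 Algorithms satisfying the optimality condition

In this section $\mathcal S=\emptyset$ and $\kappa$ satisfies (A). The method associated with our condition is the penalty method for $\Psi$. For constant $\kappa$, it penalizes the violations with exponent $1-\kappa>1/2$.

**Algorithm 3.1.** *Choose positive parameters $\rho_k\to+\infty$. For each $k$, find a local minimizer $x^k$ of $f+\rho_k\Psi$.*

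As in [6, 12], we obtain first-order complementarity from an inequality of Łojasiewicz type.

**Assumption 3.1.** *There is a function $\zeta$, with $\zeta(x)\to0$ as $x\to x^*$, such that $\Psi(x)\le\zeta(x)\|u\|$ for all $x$ near $x^*$ and all Fréchet subgradients $u$ of $\Psi$ at $x$.*

This holds at every feasible point if the constraints are analytic and $\kappa$ is a rational constant. In that case $\Psi$ is continuous and subanalytic, and $x^*$ minimizes it. By [8, Theorem 3.1], there are $C>0$ and $\vartheta\in[0,1)$ with $\Psi(x)^\vartheta\le C\|u\|$ whenever $x$ is near $x^*$, $\Psi(x)>0$ and $u$ is a subgradient. One takes $\zeta:=C\Psi^{1-\vartheta}$.

**Theorem 3.1.** *Let $x^*$ be a feasible limit point of a sequence generated by Algorithm 3.1. If Assumption 3.1 holds at $x^*$, then $x^*$ is a $\kappa$-CAKKT2 point.*

**Proof:** Pass to a subsequence with $x^k\to x^*$. By local minimality, $-\nabla f(x^k)/\rho_k$ is a Fréchet subgradient of $\Psi$ at $x^k$. Hence

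$$\rho_k\Psi(x^k)\le\zeta(x^k)\|\nabla f(x^k)\|\to0.$$

Apply Proposition 2.1 at $x^k$ with $\varphi:=f$ and $\rho:=\rho_k$. Take the tolerance at most $1/k$, and so small that the resulting points $\hat x^k$ also satisfy $\rho_k\Psi(\hat x^k)\to0$. Items i)–vi) follow for $\hat x^k$ as in the proof of Theorem 2.1. □

Algorithm 3.1 asks for exact local minimizers of a possibly nonsmooth function. We do not claim that approximate second-order points of a smoothed subproblem are enough.

The usual second-order augmented Lagrangian method does not satisfy the condition when $\kappa\ge0$. For $\alpha>0$ and $j\in\{1,2\}$, consider

$$\text{Minimize }-\frac\alpha2(x_1^2+x_2^2)-x_1x_2\quad\text{subject to}\quad(x_1x_2)^j=0. \tag{7}$$

The origin is the strict *maximizer* of the objective on the feasible set.

Take $j=1$ and $\alpha\le1/2$. Run [12, Algorithm 3.1] with zero safeguarded multipliers, geometrically increasing $\rho_k$, and tolerances $\rho_k^{-1/2}$. At $x^k:=(2\rho_k)^{-1/2}(1,1)$, the augmented Lagrangian has a gradient of norm $(\alpha+\frac12)\rho_k^{-1/2}$ and Hessian $(\frac12-\alpha)I$. These are admissible iterates, so the origin satisfies AL-AKKT2. By Theorem 4.1 below, it is not a $0$-CAKKT2 point.

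Thus AL-AKKT2 does not imply our condition with $\kappa\ge0$. We make no claim about the reverse implication.

## 4 Strength of the optimality condition

We first compare the new conditions with each other and with earlier ones.

**Proposition 4.1.** *Let $x^*$ be a $(\kappa,\gamma)$-CAKKT2 point.*

*a) If $\kappa'\le\kappa$ near $0$ and $\gamma'\ge\gamma$, then $x^*$ is a $(\kappa',\gamma')$-CAKKT2 point.*

*b) The point $x^*$ satisfies CAKKT2 [12].*

*c) If $\mathcal S=\emptyset$, then $x^*$ satisfies $\tilde S$-SAKKT2 [15] and the positive approximate KKT condition PAKKT [2].*

**Proof:** a) By iii), if $a_i(x^k)$ and $y_i^k$ are both nonzero, then the constraint is violated and $y_i^k/a_i(x^k)>0$. Violations tend to zero. For large $k$, recomputing the tangent multipliers from iv) with $(\kappa',\gamma')$ can therefore only increase $Q_k$.

b) By iii) and iv), $\theta_i^ka_i(x^k)^2\to0$ and $\nu_i^kc_i(x^k)^2\to0$. Replacing the tangent multipliers by their positive parts preserves these limits and ii). This gives CAKKT2.

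c) The condition $\tilde S$-SAKKT2 requires approximate KKT points with $d^{\mathsf T}\nabla^2L\,d\ge-o(1)\|d\|^2$ on a certain subspace. This subspace is orthogonal, at $x^k$, to the equality gradients and to the gradients of the inequalities that are active at $x^*$ and have positive multipliers. By iii), inequalities inactive at $x^*$ eventually have zero multipliers. By vi), all tangent terms then vanish on the subspace, and ii) gives the claim.

For PAKKT it is enough to have i) and iii), with $y_i^ka_i(x^k)>0$ whenever $y_i^k\neq0$. By vi), there is $d^k$ with $\nabla a_i(x^k)^{\mathsf T}d^k=y_i^k$ whenever $a_i(x^k)=0$ and $y_i^k\ne0$. Replace $x^k$ by $x^k+t_kd^k$, with $t_k>0$ sufficiently small. □

Problem (7) shows that each increase of the constant $\kappa$ is a strict gain.

**Theorem 4.1.** *Let $\kappa<1/2$ be constant, and put $\sigma:=j(1-\kappa)$. The origin is a $\kappa$-CAKKT2 point of (7) if and only if $\alpha\le1-1/\sigma$.*

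**Proof:** Write $h:=(x_1x_2)^j$. Suppose that the condition holds, and fix $\varepsilon\in(0,\alpha)$. Take a term of the sequence with $Q+\varepsilon I\succeq0$, and put $\alpha':=\alpha-\varepsilon$.

If $x_2=0$, then $\partial_1h=\partial_{11}h=0$, so $Q_{11}=-\alpha$, which is impossible. Likewise $x_1\ne0$. Put $\ell:=jyh/|x_1x_2|\ge0$ and $r:=|x_2/x_1|$. By iv),

$$Q_{11}=-\alpha+(\sigma-1)\ell r,\qquad Q_{22}=-\alpha+(\sigma-1)\ell/r,\qquad Q_{12}=-1+\sigma\ell\operatorname{sign}(x_1x_2). \tag{8}$$

The diagonal entries of $Q+\varepsilon I$ are nonnegative. This forces $\sigma>1$ and $m:=(\sigma-1)\ell\ge\alpha'$. The determinant gives

$$(1-\sigma\ell)^2\le Q_{12}^2\le(mr-\alpha')(m/r-\alpha')\le(m-\alpha')^2.$$

Therefore

$$\alpha'\le(\sigma-1)\ell-|1-\sigma\ell|\le1-1/\sigma,$$

because the middle expression is largest at $\ell=1/\sigma$. Now let $\varepsilon\to0$.

Conversely, take $x=(t,t)$ with $t\to0^+$. Choose $y$ so that $\ell=1/\sigma$, and define $\theta$ by iv). Then $y\nabla h=(t/\sigma)(1,1)\to0$ and $0<yh=t^2/(j\sigma)\to0$. By (8), $Q=(1-1/\sigma-\alpha)I$, which is positive semidefinite when $\alpha\le1-1/\sigma$. Item vi) holds trivially. □

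For $j=2$, the threshold is $(1-2\kappa)/(2-2\kappa)$. It decreases strictly to $0$ as $\kappa$ increases to $1/2$, so no two constants $\kappa<1/2$ give the same condition. With Proposition 4.1, this shows that every $\kappa$-CAKKT2 condition is strictly stronger than CAKKT2, $\tilde S$-SAKKT2 and PAKKT taken together.

By Proposition 4.1 a), a law with $\kappa(0)=1/2$ rejects the origin in (7) for every $\alpha>0$. The law $\kappa(t)=\frac12-1/\log(e+1/t)$ thus gives a necessary condition that is strictly stronger than the one given by any constant $\kappa<1/2$.

The negative sign also has a consequence for a classical degenerate class. Let $\mathcal S=\emptyset$, and consider the constraints

$$h(x)=0,\qquad g(x)\le0,\qquad-G_l(x)\le0,\quad-H_l(x)\le0,\quad G_l(x)H_l(x)=0\quad(l=1,\dots,m), \tag{9}$$

with $C^2$ data, treated as an ordinary instance of (1). Let $\mathcal F$ be the family of those functions among $h_i,g_i,G_l,H_l$ that vanish at a feasible point $x^*$. MPCC-LICQ means that their gradients at $x^*$ are linearly independent.

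The point $x^*$ is *M-stationary* if, at $x^*$,

$$\nabla f+\sum_i\lambda_i\nabla h_i+\sum_i\mu_i\nabla g_i-\sum_l(u_l\nabla G_l+v_l\nabla H_l)=0 \tag{10}$$

with multipliers that satisfy the following:

- $\mu\ge0$, and functions outside $\mathcal F$ have zero multipliers;
- whenever $G_l(x^*)=H_l(x^*)=0$, either $u_lv_l=0$ or $u_l,v_l>0$.

Second-order information is known to yield M-stationarity for particular methods [7, 13]. We adapt that curvature argument to obtain it from the optimality condition alone.

**Theorem 4.2.** *Let $\kappa(0)>0$. Every $\kappa$-CAKKT2 point of a problem with constraints (9) at which MPCC-LICQ holds is M-stationary. This is false for $\kappa\equiv0$.*

**Proof:** Let $\alpha_l^k,\beta_l^k\ge0$ and $z_l^k$ be the multipliers of the last three constraints in (9). Put

$$u_l^k:=\alpha_l^k-z_l^kH_l(x^k),\qquad v_l^k:=\beta_l^k-z_l^kG_l(x^k).$$

By iii), inequalities inactive at $x^*$ eventually have zero multipliers, and $z_l^kG_l(x^k)H_l(x^k)\to0$. So $u_l^k\to0$ if $G_l(x^*)>0$, and $v_l^k\to0$ if $H_l(x^*)>0$. By i) and MPCC-LICQ, $(\lambda^k,\mu^k,u^k,v^k)$ converges to multipliers satisfying (10) and the first requirement. Consequently, at $x^k$,

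$$\nabla^2L=O(1)+\sum_lz_l^k\big(\nabla G_l\nabla H_l^{\mathsf T}+\nabla H_l\nabla G_l^{\mathsf T}\big).$$

Suppose that the second requirement fails for some $l$. By symmetry, we may assume $u_l<0$ and $v_l\ne0$. Then $z_l^kH_l(x^k)\ge-u_l^k$ is bounded away from zero for large $k$. Hence $H_l(x^k)\ne0$ and $|z_l^k|\to\infty$.

Given $\xi_1,\xi_2\in[-1,1]$, MPCC-LICQ provides a bounded sequence $d^k$ with

$$\nabla G_l(x^k)^{\mathsf T}d^k=\xi_1,\qquad\nabla H_l(x^k)^{\mathsf T}d^k=\xi_2,$$

such that $d^k$ is orthogonal at $x^k$ to the gradients of all other members of $\mathcal F$. The cross terms of $\nabla^2L$ with indices $l'\ne l$ vanish on $d^k$, since $G_{l'}$ or $H_{l'}$ belongs to $\mathcal F$.

For large $k$, every constraint with nonzero value at $x^k$ has a nonpositive tangent multiplier. Every constraint with zero value at $x^k$, other than the three indexed by $l$, has its gradient orthogonal to $d^k$. For a product $G_{l'}H_{l'}$, this holds because either both factors are in $\mathcal F$, or one factor is positive at $x^k$ and the other vanishes there. Therefore

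$$(d^k)^{\mathsf T}Q_kd^k\le O(1)+2z_l^k\xi_1\xi_2+T_k,$$

where $T_k$ is the sum of the three tangent terms indexed by $l$. Passing to a subsequence, we have one of two cases.

If $G_l(x^k)\ne0$ for all $k$, then $T_k\le0$. Taking $\xi_1=1$ and $\xi_2=-\operatorname{sign}z_l^k$ sends the right-hand side to $-\infty$.

If $G_l(x^k)=0$ for all $k$, then $\beta_l^k=v_l^k\to v_l$, so $v_l>0$. Item iii) gives $H_l(x^k)<0$. With $\xi_1=0$ and $\xi_2=1$, the gradients of $G_l$ and $G_lH_l$ are orthogonal to $d^k$. By iv),

$$T_k=-\kappa(|H_l(x^k)|)\,\frac{\beta_l^k}{|H_l(x^k)|}\to-\infty.$$

Both cases contradict ii), which proves the first statement.

For $\kappa\equiv0$, minimize $-x_1+x_2$ subject to $-x_1\le0$, $-x_2\le0$ and $x_1x_2=0$. At the origin, MPCC-LICQ holds and $(u,v)=(-1,1)$, so the origin is not M-stationary. Take $x^k=(0,-1/k)$, with Lagrange multipliers $(0,1,-k)$ and tangent multipliers $(0,0,k^5)$. Then $\nabla L=0$, items iii)–vi) hold, and

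$$Q_k=\begin{pmatrix}k^3&-k\\-k&0\end{pmatrix}\succeq-\frac1kI.$$

Hence the origin is a $0$-CAKKT2 point. □

## 5 Conclusions

At a local minimizer of a $C^2$ problem, violated constraints need no positive tangent multipliers. Their tangent multipliers can be made negative, with ratio $\theta_ia_i/y_i$ tending to $-1/2$. Among continuous nonincreasing laws, (A) describes exactly how fast this limit may be approached, and (B) gives the corresponding answer for interior constraints. The resulting conditions reject nonminimizers that CAKKT2, $\tilde S$-SAKKT2 and AL-AKKT2 all accept.

Two questions remain open. Our counterexamples for nonconstant laws are only guaranteed to be $C^2$, so smoother data might allow a faster approach to the limiting values. We also do not know whether a method that solves smooth subproblems only approximately can guarantee the condition for $\kappa>0$.
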